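# Two or Three Neurons Survive: Global Optima of the VIBNet Objective for Wide, Deep ReLU Classifiers under Weak Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

VIBNet compresses a neural network by attaching a Gaussian gate to each neuron, penalizing the signal-to-noise ratios of the gates with weight $\gamma$, and deleting the neurons whose ratios are small. We determine how far this compression goes when the exact objective is minimized over all parameters. Consider a fully connected ReLU network trained with cross-entropy on $n$ distinct points, with at least four hidden layers, each of width at least $2n+1$. Once $\gamma$ is small enough, depending on the data and the architecture, every globally optimal or sufficiently near-optimal solution retains exactly two or exactly three neurons in the entire network. The number is two precisely when the classes can be ordered so that no point lies in the convex hull of the earlier classes. The stochastic network has loss $O(\gamma)$, but the pruned network is constant. The proof combines explicit constructions, matching lower bounds, and a gap theorem valid for every fully connected ReLU architecture that fits the data: at the optimum, each ratio either tends to zero or is at least $(2-o(1))\log(1/\gamma)$.

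## 1. Introduction

Many pruning methods replace the search for a small network with the minimization of a continuous energy. The energy is then a stand-in for model size, and it is natural to expect that a better optimizer will deliver a better compressed model. Whether this is so depends on the global minimizers, which are rarely known for deep nonlinear networks.

The variational information bottleneck network (VIBNet) of Dai et al. (2018) is a good place to ask the question. It multiplies each activation by a gate $z\sim\mathcal N(\mu,\sigma^2)$ and charges $\gamma\log(1+\alpha)$, where $\alpha=\mu^2/\sigma^2$. Neurons with small $\alpha$ are removed after training. Dai et al. support this rule in three ways. They relate $\alpha=0$ to vanishing mutual information, under a monotonicity assumption. They show that local minima of a quadratic surrogate of rank $r$, with the weights frozen, keep at most $r+1$ neurons. And they report that the learned ratios split into two well-separated groups, so that the pruning threshold hardly matters.

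We study the exact energy, with all weights free, as $\gamma\to0$. One would expect this regime to be the safest for pruning, since accuracy takes priority over compression. The separation of the ratios does occur. However, in a wide and deep network the upper group has at most three members, and the lower group performs most of the computation. For fully connected ReLU classifiers on a fixed finite dataset, we make three contributions:

1. We prove the separation for every architecture that can fit the data. At global optima, each $\alpha$ either vanishes or is at least $(2-o(1))\log(1/\gamma)$. The constant $2$ is best possible.

2. We show that three gates with nonzero mean suffice to fit any labeling of $n$ points, with any number of classes, given four hidden layers of width $2n+1$. At any depth $L\ge3$, one such gate never suffices, and two can suffice only if the classes are convexly nested.

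3. For depth $L\geq 4$ and widths at least $2n+1$, we deduce that the optimal value is $\gamma\,(N\log\log(1/\gamma)+O(1))$, where $N=2$ for convexly nested data and $N=3$ otherwise. At every sufficiently near-optimal solution exactly $N$ neurons survive pruning, so some layer is deleted entirely.

## 2. Related Work on Variational Pruning

The penalty $\log(1+\alpha)$ also arises from automatic relevance determination (Titsias & Lázaro-Gredilla, 2014; Kharitonov et al., 2018), and it is close to the penalty of sparse variational dropout (Molchanov et al., 2017).

The closest earlier work is that of Neklyudov et al. (2019), to whom we owe the idea that zero-mean noise can carry a label through its variance. They train layers of zero-mean weights, observe that the variance of a single neuron can encode several classes, and find experimentally that such layers reach better objective values than sparse ones. Their theorem shows that a posterior approaches its zero-mean counterpart if its relative noise diverges. It does not identify the optimizers. For VIBNet we prove that variance coding is forced at the optimum, and we determine exactly how many gates keep their means.

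A different line of work concerns overpruning under fixed Gaussian priors (Trippe & Turner, 2018). Coker et al. (2022) show that infinitely wide mean-field networks with odd activations ignore the data. Zhang & Randrianarisoa (2026) show that global minimizers have at most one active neuron for a linear network with one hidden layer and whitened inputs. In our setting the stochastic network fits arbitrary labels almost perfectly, and it does so through the neurons that appear inactive.

Our lower bound is related to the convexity of sign-constrained ReLU networks (Amos et al., 2017; An et al., 2017), and to the convexity of the predictive variance of shallow dropout networks (Foong et al., 2020). We need a version that holds in probability, at any depth, and for weights of either sign. Finally, the gap theorem uses the tameness of parametric integrals of semialgebraic functions (Comte et al., 2000; Cluckers & Miller, 2011).

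## 3. Model Development

Fix distinct points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_a\in\{1,\dots,K\}$, where $K\ge2$ and every label occurs. The network has $L$ hidden layers of widths $r_1,\dots,r_L$, and $m=\sum_i r_i$ neurons. With $h_0=x$ and $[u]_+=\max(u,0)$, it computes

$$p_i=W_ih_{i-1}+b_i,\qquad h_i=z_i\odot[p_i]_+,\qquad z_i=\mu_i+\sigma_i\odot\epsilon_i,\qquad o=W_yh_L+b_y. \tag{1}$$

The $\epsilon_{i,j}$ are independent standard normals, and $\sigma_{i,j}>0$. Batch normalization with fixed statistics can be absorbed into $W_i$ and $b_i$. We call a gate *centered* if its mean is zero, and *standard* if it is $\mathcal N(0,1)$.

Let $\theta$ collect all parameters, let $\alpha_{i,j}=\mu_{i,j}^2/\sigma_{i,j}^2$, and let $\ell(o,y)=\log\sum_ke^{o_k-o_y}$ be the cross-entropy. The penalty and the data term are

$$R(\theta)=\sum_{i,j}\log(1+\alpha_{i,j}),\qquad D(\theta)=\frac1n\sum_{a=1}^n\mathbb E\,\ell(o(x_a),y_a).$$

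The VIBNet objective (Dai et al., 2018, Eq. 10), with the same $\gamma$ in every layer, is

$$\mathcal L_\gamma(\theta)=\gamma R(\theta)+L\,D(\theta). \tag{2}$$

We do not assume that the infimum is attained. For $\eta\in[0,1]$, we call $\theta$ *$\eta$-optimal* if

$$\mathcal L_\gamma(\theta)\le\inf\mathcal L_\gamma+\eta\gamma.$$

Global minimizers are the case $\eta=0$. Throughout, we write

$$t=\log(1/\gamma),\qquad P(s)=\inf\{R(\theta):D(\theta)\le e^{-s}\}.$$

Thus $P(s)$ is the least penalty needed for loss $e^{-s}$. Unless given explicitly, constants may depend on the data and the architecture, both of which stay fixed as $\gamma\to0$.

One geometric property of the data will determine the answer.

**Definition.** The data are *convexly nested* if the classes can be numbered so that no point lies in the convex hull of the points with smaller labels.

If every point is a vertex of the convex hull of the dataset, as on a sphere or a Boolean cube, then every labeling is convexly nested. Four collinear points with alternating binary labels are not.

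## 4. Separation of the Signal-to-Noise Ratios

We first explain why the choice of pruning threshold is immaterial at the optimum.

**Proposition 1** *Suppose that $P(s)=O(\log s)$ as $s\to\infty$. This holds whenever some deterministic network of the given architecture makes $y_a$ the unique largest logit at every $x_a$. Fix $\beta\in(0,2)$. There are $C,\gamma_0>0$ such that, for all $\gamma<\gamma_0$ and $\eta\in[0,1]$, every $\eta$-optimal solution satisfies*

$$\sum_{(i,j):\ \alpha_{i,j}\le\beta t}\log(1+\alpha_{i,j})\ \le\ \eta+C\,\frac{\log t}{t}. \tag{3}$$

*Moreover, all gates in this sum can be replaced by centered gates so that the resulting network has $D\le C\gamma t$. For every $\beta>2$, there is an example in which (3) fails.*

The proof is an exchange argument. Centering a gate while slightly reducing its variance multiplies the loss by at most about $e^{\alpha/2}$. If $\alpha\le\beta t$, the loss therefore remains a positive power of $\gamma$. We show that $P$ varies so slowly that the lost accuracy can be bought back at bounded cost, whereas centering saved $\log(1+\alpha)$. Hence $\alpha$ was bounded. Repeating the argument with this information gives (3).

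Proposition 1 says that the *means* of the low-ratio gates are dispensable. Pruning also removes their *variances*, and the next section shows how much is lost by doing so.

## 5. Analysis of the Global Optimum

We begin with the constructions.

**Proposition 2**

*(a) Suppose that the data are convexly nested, $L\ge2$, $r_1\ge n$, and all other widths are at least $2$. There is $\nu\ge1$, depending only on the data, such that for all $s\ge0$,*

$$P(s)\le2\log\Big(1+32K\big(s+L+3+\log(K\nu)\big)\Big). \tag{4}$$

*If every point is a vertex of the convex hull of the dataset, one can take $\nu=1$.*

*(b) For arbitrary data, if $L\ge4$ and all widths are at least $2n+1$, then $P(s)\le3\log s+O(1)$.*

In both cases the label is stored in the order of magnitude of a random variable $V$. The pair $[V]_+,[-V]_+$ passes this magnitude through a centered layer at no charge. In the last layer the same pair receives reliable gates, and the softmax reads off the magnitude. For nested data, the first layer can produce $V$ directly.

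For general data, the network must also be able to switch one signal off when another is larger. A single additional gate with nonzero mean lets it make $n$ such comparisons at once. This is loosely analogous to the sharing of negations in Boolean circuits (Markov, 1958).

The next result shows that neither construction can use fewer non-centered gates, however large their ratios.

**Proposition 3** *Let $L\ge3$, with arbitrary fixed widths, and consider networks with at most two non-centered gates.*

*(a) Unless there are two such gates and both lie in layer $L$, we have $D\ge(\log2)/(8n)$.*

*(b) If the data are not convexly nested, the infimum of $D$ over all these networks is positive.*

Together, the three propositions give our main result.

**Theorem 4** *Let $L\ge4$ and let all widths be at least $2n+1$. Put $N=2$ if the data are convexly nested and $N=3$ otherwise. Then, as $\gamma\to0$,*

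$$\inf\mathcal L_\gamma=\gamma\big(N\log\log(1/\gamma)+O(1)\big). \tag{5}$$

*Fix a pruning threshold $\tau>0$ and a tolerance $\eta\in[0,1]$ with $\eta<\log(1+\tau)$. For all sufficiently small $\gamma$, every $\eta$-optimal solution has the following properties.*

1. *Exactly $N$ neurons have $\alpha_{i,j}>\tau$. Their ratios lie between $(2-o(1))\,t$ and $O(t)$. If $N=2$, both are in layer $L$.*
2. *The stochastic network has $D=O(\gamma)$.*
3. *After the neurons with $\alpha_{i,j}\le\tau$ are deleted, the output does not depend on the input.*

*For convexly nested data, it suffices that $L\ge3$, $r_1\ge n$, and all other widths are at least $2$.*

Since a whole layer is deleted, fine-tuning the remaining weights cannot repair the pruned network.

We give no explicit bound on how small $\gamma$ must be, but (4) has consequences at ordinary values. Suppose that the points lie on a sphere, the architecture is as in Proposition 2(a), and $\gamma\le1$. Taking $s=\log(L/\gamma)$ shows that every $1$-optimal solution has

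$$R(\theta)\le2+2\log\Big(1+32K\big(\log(KL/\gamma)+L+3\big)\Big).$$

For $K=10$, $L=15$ and $\gamma=10^{-6}$, at most $29$ neurons in the network can then have $\alpha\ge1$, whatever the sample size, the dimension and the labeling.

## 6. Discussion

**Where the information goes.** Dai et al. (2018) bound $I(h_i;h_{i-1})$ by $\frac12\sum_j[\log(1+\alpha_{i,j})+\psi_{i,j}]$, where $\psi_{i,j}$ measures how much the magnitude of an activation varies. They then drop $\psi_{i,j}$, noting that it can be large. Theorem 4 shows that the optimum exploits this omission. By data processing, every layer satisfies $I(h_i;y)\ge\operatorname{Ent}(y)-D$, where $\operatorname{Ent}(y)$ is the label entropy. The deleted layers therefore carry all but $O(\gamma)$ of the label information. This is consistent with their Proposition 1, whose unconditional upper bound retains $\psi_{i,j}$.

**Weight decay.** Multiplying $(W_i,b_i)$ by $c>0$ and $(\mu_i,\sigma_i)$ by $1/c$ changes neither $R$ nor $D$. The matrix $W_y$ can be traded against the last gates in the same way. Hence a squared-norm penalty on the weight matrices leaves the infimum unchanged. An $\eta$-optimal solution of that modified objective is also $\eta$-optimal for (2), so Theorem 4 applies to it.

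**Scope.** We do not treat convolutional layers, minibatch statistics, or layer-dependent $\gamma_i$, and the exact count requires the stated widths. Our constructions also use activations with a very large dynamic range, and we make no claim that gradient descent finds them. The results therefore do not conflict with the empirical success of VIBNet. They show that, in the regime of Theorem 4, training can yield a useful pruned network only by stopping short of the global optimum.

## Appendix A. Preliminaries

For a logit vector $o$ and a label $y$, put $v=\max_{k\ne y}(o_k-o_y)$, and call $[1+v]_+$ the hinge loss. For $\lambda>0$,

$$[1+v]_+\le2\,\ell(o,y),\qquad \ell(\lambda o,y)\le Ke^{-\lambda}+\lambda[1+v]_+. \tag{6}$$

The first inequality follows from $\ell\ge\log(1+e^v)$ and $2\log(1+e^v)-v\ge2\log2>1$. The second follows from $\ell(\lambda o,y)\le\log(1+Ke^{\lambda v})$, because $u\mapsto\log(1+Ke^u)$ is increasing and $1$-Lipschitz.

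Let $H(\theta,\epsilon)$ be the hinge loss averaged over the data, at noise vector $\epsilon\in\mathbb R^m$. Rescaling the logits does not change $R$. Taking $\lambda=2s$ in (6) therefore gives the following rule:

$$\text{if } \mathbb EH(\theta_s,\epsilon)=O(s^{-2}e^{-s}),\ \text{ then } P(s)\le R(\theta_s)\ \text{ for all large } s. \tag{7}$$

**Lemma A (centering).** *Let $0<\kappa<1$. Replacing a gate $\mathcal N(\mu,\sigma^2)$ by $\mathcal N(0,\kappa\sigma^2)$ multiplies $D$ by at most $\kappa^{-1/2}\exp\big(\alpha/(2(1-\kappa))\big)$.*

*Proof.* At the point $\sigma\xi$, the ratio of the new density to the old one is

$$\kappa^{-1/2}\exp\Big(\frac{(\xi-\mu/\sigma)^2}{2}-\frac{\xi^2}{2\kappa}\Big).$$

By Cauchy–Schwarz, $(\xi-\mu/\sigma)^2\le\xi^2/\kappa+\alpha/(1-\kappa)$. The claim follows because the gates are independent and $\ell\ge0$. □

**Lemma B (slow variation).** *If $P(s)=O(\log s)$, there are $C,s_0$ such that for all $s'\ge s\ge s_0$,*

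$$P(s')-P(s)\le C\Big(\log\frac{s'}{s}+\frac{\log s}{s}\Big).$$

*Proof.* We use two published results.

- If $F(w,\epsilon)$ is semialgebraic and is Lebesgue integrable in $\epsilon$ for every $w$, then $\int F(w,\epsilon)\,d\epsilon$ is a polynomial in globally subanalytic functions of $w$ and logarithms of positive such functions (Comte et al., 2000; Cluckers & Miller, 2011, Theorem 1.3). In particular, it is definable in the structure $\mathbb R_{\mathrm{an},\exp}$.
- This structure is o-minimal (van den Dries et al., 1994). Hence every definable function of one real variable is eventually monotone (van den Dries, 1998, Chapter 3).

Define

$$J(\theta,\rho)=(2\pi)^{-m/2}\int_{\|\epsilon\|\le\rho}H(\theta,\epsilon)\,d\epsilon,\qquad Q(\theta)=\sup_{\rho\ge0}e^{-\rho^2/2}J(\theta,\rho),$$

and $\tilde P(s)=\inf\{R(\theta):Q(\theta)\le e^{-s}\}$. The function $H$ is continuous and semialgebraic, so $J$ is definable. Suprema and infima over definable families preserve definability, so $Q$ and $\tilde P$ are definable where they are finite.

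We claim that, for large $s$,

$$\tilde P(s-\log2)\le P(s)\le\tilde P(s+3\log s)+m/s. \tag{8}$$

The left inequality holds because $Q\le\mathbb EH\le2D$. For the right inequality, take $\theta$ with $Q(\theta)\le s^{-3}e^{-s}$, and divide every gate variance by $\zeta=1+1/s$. The penalty increases by at most $m\log\zeta\le m/s$. By a change of variables and Tonelli's theorem, the new expected hinge loss is

$$\zeta^{m/2}\int_0^\infty\zeta\rho\,e^{-\zeta\rho^2/2}J(\theta,\rho)\,d\rho\ \le\ \zeta^{m/2}\frac{\zeta}{\zeta-1}\,Q(\theta)=O(s^{-2}e^{-s}),$$

uniformly in $\theta$. Now (7) proves (8).

By the left inequality in (8), $\tilde P(s)=O(\log s)$. Choose $C'>0$ so that $\tilde P(s)-C'\log s\to-\infty$. This definable function is eventually monotone, so it is eventually nonincreasing. Using (8) again,

$$P(s')-P(s)\le C'\log\frac{s'+3\log s'}{s-\log2}+\frac m{s'},$$

which implies the lemma. □

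## Appendix B. Proof of Proposition 1

**The hypothesis.** Suppose that a deterministic network classifies the data strictly correctly, and rescale its logits so that all margins are at least $2$. By continuity, there is $c>0$ such that $H=0$ whenever all gates are within $c$ of $1$. Give every gate mean $1$ and variance $1/(C_1s)\le1$. Then $\mathbb EH^2$ is bounded independently of $C_1$ and $s$, and $\Pr(H>0)\le2m\,e^{-c^2C_1s/2}$. For large $C_1$, Cauchy–Schwarz gives $\mathbb EH=O(e^{-2s})$. By (7), $P(s)\le m\log(1+C_1s)$ for large $s$.

**The exchange argument.** Put $t_\pm=t\pm\log t$. Since $\inf\mathcal L_\gamma\le\gamma P(t_+)+Le^{-t_+}$, every $\eta$-optimal $\theta$ satisfies, for small $\gamma$,

$$R(\theta)\le P(t_+)+L/t+\eta,\qquad D(\theta)=O(\gamma\log t)\le e^{-t_-}. \tag{9}$$

Suppose that centering a set $\mathcal J$ of gates yields loss at most $e^{-s}$. The new penalty is then at least $P(s)$, so

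$$\sum_{(i,j)\in\mathcal J}\log(1+\alpha_{i,j})\le P(t_+)-P(s)+L/t+\eta. \tag{10}$$

First let $\mathcal J$ consist of one gate with $\alpha\le\beta t$. Choose $\kappa\in(0,1)$ with $\beta<2(1-\kappa)$. By Lemma A and (9), we can take $s=c't$ for a constant $c'\in(0,1)$. Lemma B and (10) now give $\alpha=O(1)$.

Next let $\mathcal J$ consist of all gates with $\alpha\le\beta t$. There are at most $m$ of them, and their ratios are bounded. Centering all of them therefore gives loss $O(e^{-t_-})=O(\gamma t)$. Hence we can take $s=t_--O(1)$ in (10), and Lemma B yields (3).

**Sharpness.** Take $L=r_1=1$, and the points $0,1\in\mathbb R$ with labels $1,2$. For $\beta'>2$, let $h=z[x]_+$ with $z\sim\mathcal N(1,1/(\beta's))$, and let $o_2-o_1=sh-1$. Then, for large $s$,

$$\mathbb EH\le\mathbb E[2-sz]_+\le s\exp\big(-\beta's(1-2/s)^2/2\big).$$

By (7), $P(s)\le\log(1+\beta's)$. By (9), the only gate of an $\eta$-optimal solution has $\alpha\le(\beta'e^\eta+o(1))t$.

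This gate also has $\alpha>t$ for small $\gamma$. Otherwise it could be centered with $D\to0$, whereas Jensen's inequality gives $D\ge\log2$ when it is centered. Given $\beta>2$, choosing $\beta'>2$ and $\eta>0$ with $\beta'e^\eta<\beta$ makes (3) fail. □

## Appendix C. Proof of Proposition 2

Unused neurons receive zero weights and standard gates. Both constructions end with the same decoder.

**Lemma C (decoder).** *Suppose that layers $1,\dots,i$ are given, with $i<L$, and that all later widths are at least $2$. Let $S\ge2$, and let $V$ be a linear function of $h_i$. Suppose that on each input $x_a$, the variable $X=|V|/S^{2y_a}$ satisfies*

$$\mathbb EX\le S^{1/2},\qquad\Pr(X\le S^{-1/2})\le\delta.$$

*Then the network can be completed, adding only two non-centered gates, each with $\alpha=4K\log S$, so that*

$$\mathbb EH\le3K\big(\delta+2^{L+1}S^{-1/4}\big).$$

*Proof.* Give two neurons of the next layer the preactivations $V$ and $-V$, and let the sum of their outputs be the new $V$. Repeat this in each remaining layer, with standard gates before layer $L$ and $\mathcal N(1,1/\alpha)$ gates in layer $L$. At most one neuron of each pair is active. On an input with label $y$, the final sum $T$ is therefore distributed as

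$$S^{2y}\,z\,X\,\Pi.$$

Here $z\sim\mathcal N(1,1/\alpha)$, the variable $\Pi$ is a product of fewer than $L$ absolute values of standard normals, and all factors are independent.

We have $\mathbb E\Pi\le1$. Since $\mathbb E|\epsilon|^{-1/2}<2$ for a standard normal $\epsilon$, Markov's inequality gives $\Pr(\Pi<3S^{-1/2})\le2^LS^{-1/4}$. Since $\alpha\ge1$, Gaussian tail bounds give

$$\mathbb E|z|\le2,\qquad\Pr(z<1/2)\le e^{-\alpha/8}\le1/S,\qquad\mathbb E[-z]_+\le e^{-\alpha/2}=S^{-2K}.$$

Define the logits by $o_1=0$ and $\Delta_k=o_{k+1}-o_k=2T/S^{2k+1}-2$ for $1\le k<K$. By telescoping, the hinge loss is at most

$$\sum_{k\ge y}[1+\Delta_k]_++\sum_{k<y}[1-\Delta_k]_+.$$

A term with $k\ge y$ is at most $2|z|X\Pi/S$, so its expectation is at most $4S^{-1/2}$. A term with $k<y$ is at most

$$3\cdot\mathbf 1\{zX\Pi S<3/2\}+2[-z]_+X\Pi S^{2K-3}.$$

The indicator vanishes if $z\ge1/2$, $X>S^{-1/2}$ and $\Pi\ge3S^{-1/2}$. The expectation of this term is therefore at most $3\delta+3\cdot2^LS^{-1/4}+5/S$. Summing the $K-1$ terms proves the lemma. □

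### Part (a)

Number the classes as in the definition of convex nesting. By separation, for each $j$ there is an affine function $\phi_j$ with $\phi_j(x_j)=1$ and $\phi_j(x_a)\le0$ whenever $y_a<y_j$. Put

$$\nu^2=\max_a\sum_j[\phi_j(x_a)]_+^2.$$

If every point is a vertex, we can require $\phi_j(x_a)\le0$ for all $a\ne j$, and then $\nu=1$.

Let $h_{1,j}=z_{1,j}[\phi_j(x)]_+$ with standard gates, and let $V=\sum_jS^{2y_j}h_{1,j}$. On input $x_a$, only terms with $y_j\le y_a$ contribute. Thus $X$ is the absolute value of a centered normal whose standard deviation lies in $[1,\nu]$.

Set $\lambda=2(s+L+3+\log(K\nu))$ and $S=e^{4\lambda}$. Lemma C applies with $\delta=S^{-1/2}$ and gives $\mathbb EH\le7K2^Le^{-\lambda}$. After multiplying the logits by $\lambda$, (6) gives

$$D\le K2^{L+3}\lambda e^{-\lambda}\le K2^{L+3}e^{-\lambda/2}\le e^{-s}.$$

The two non-centered gates have $\alpha=16K\lambda$, which proves (4).

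### Part (b)

Order the points so that some linear functional is strictly increasing along them. Choose affine functions $\phi_j$ with $\phi_j(x_a)\ge1$ for $a\ge j$ and $\phi_j(x_a)\le0$ for $a<j$. Let $B$ be large, in particular larger than every $\phi_j(x_a)$, and set

$$S=B^{20},\qquad q=40K,\qquad M=B^{q+7}.$$

For $j=1,\dots,n$, the first three layers compute

$$\begin{aligned}
&\text{layer 1:}&&U_j=M^jz_j[\phi_j(x)]_+,\qquad U=\textstyle\sum_jU_j,\\
&\text{layer 2:}&&g=z_*[U]_+,\qquad e_j=z_j^{+}[U+B^4U_j]_++z_j^{-}[U-B^4U_j]_+,\\
&\text{layer 3:}&&c_j=\hat z_j^{+}\big[M^{-j}(e_j-4Bg)\big]_++\hat z_j^{-}\big[M^{-j}(-e_j-4Bg)\big]_+.
\end{aligned}$$

These layers use $n$, $2n+1$ and $2n$ neurons. The gate $z_*$ is $\mathcal N(1,1/(C_1\log B))$, with $C_1\ge8$ chosen below. The other $5n$ gates are standard. Put $V=\sum_jS^{2y_j}c_j$, and fix an input $x_a$.

Let $\mathcal E$ be the event that $z_*\in[1/2,2]$ and all $5n$ standard gates have magnitude at most $B$. Then

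$$\Pr(\mathcal E^c)\le2B^{-C_1/8}+10n\,e^{-B^2/2}.$$

On $\mathcal E$ we have $|U_j|\le M^jB^2$, and the following three statements hold.

*(i) If $B^4|U_j|\le|U|$, then $c_j=0$. In every case, $|c_j|\le B^9$.*

Under the stated condition, the two rectified values in $e_j$ sum to $2[U]_+$. Thus $|e_j|\le2B[U]_+\le4Bg$, and $c_j=0$. Otherwise exactly one of those values is positive, and it is at most $2B^4|U_j|$. Then $|e_j|\le2B^7M^j$. Since $g\ge0$, at most one term of $c_j$ is nonzero, so $|c_j|\le2B^8$.

*(ii) If $|z_a|\ge B^{-q}$, then $c_j=0$ for all $j\ne a$, and so $X=|c_a|$.*

Here $U_j=0$ for $j>a$, and $|U_a|\ge M^{a-1}B^7$. Also,

$$\sum_{j<a}|U_j|\le2M^{a-1}B^2\le2B^{-5}|U_a|.$$

Hence $|U_a|/2\le|U|\le2|U_a|$, and $B^4|U_j|\le|U|$ for all $j\neq a$. Apply (i).

*(iii) If all $5n$ standard gates have magnitude at least $1/B$, then $X\ge1$.*

The condition of (ii) holds. Exactly one rectified value in $e_a$ is positive, and it is at least $(B^4-2)|U_a|$. Since $g\le4|U_a|$,

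$$|e_a|-4Bg\ge\Big(\frac{B^4-2}{B}-16B\Big)|U_a|\ge B^2|U_a|\ge BM^a.$$

It follows that $|c_a|\ge1$.

We now check the hypotheses of Lemma C. By (iii),

$$\Pr(X<1)\le\Pr(\mathcal E^c)+5n/B=O(1/B).$$

All weights and biases are bounded by fixed powers of $B$, and all gate means and variances are at most $1$. Hence $\mathbb EX^2\le B^{C_0}$ for a constant $C_0>0$ independent of $C_1$. Choose $C_1=8(C_0+1)$. Split the expectation over $\mathcal E\cap\{|z_a|\ge B^{-q}\}$, $\mathcal E\cap\{|z_a|<B^{-q}\}$ and $\mathcal E^c$. By (i), (ii) and Cauchy–Schwarz,

$$\mathbb EX\le B^9+nS^{2K}B^9\cdot B^{-q}+\big(B^{C_0}\Pr(\mathcal E^c)\big)^{1/2}\le(n+1)B^9+1\le S^{1/2}.$$

Lemma C, with $i=3<L$, gives $\mathbb EH=O(1/B)$. Take $B=e^{2s}$. The three non-centered gates have ratios $O(s)$, and (7) completes the proof. □

## Appendix D. Proof of Proposition 3

Conditionally on $p_L$, the loss is convex in $z_L$. By Jensen's inequality, replacing the last-layer gates by their means cannot increase $D$. We make this replacement throughout. The logits are then affine functions of those $[p_{L,j}]_+$ whose gates are not centered. We also use the fact that $\ell(o,y)\ge\log2$ unless $o_y$ is the unique largest logit.

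### Part (a)

If layer $L$ is entirely centered, the logits are constant and $D\ge(\log2)/n$. Otherwise layer $L$ has exactly one non-centered gate. Let $p$ be its preactivation. We claim that there is a number $c$, independent of the input, such that

$$\Pr(p\ge c)\ge1/8\quad\text{and}\quad\Pr(p\le c)\ge1/8\qquad\text{on every input.} \tag{11}$$

If layer $L-1$ is entirely centered, then $p$ is symmetric about its bias, which proves (11).

Otherwise layer $L-1$ has exactly one non-centered gate $z$, and layer $L-2$ is entirely centered. Changing the signs of $z$ and its outgoing weights if necessary, assume that its mean $\mu$ is positive. Then

$$p=b+wz[b'+u']_++u,$$

where $u'$ is symmetric and independent of $z$, and $u$ is symmetric conditionally on $(p_{L-1},z)$. On $\{z\ge\mu,\ u'\ge0\}$ we have $z[b'+u']_+\ge\mu[b']_+$. On $\{z\le\mu,\ u'\le0\}$ the reverse inequality holds. Each event has probability at least $1/4$. Conditionally on either, each of $u\ge0$ and $u\le0$ has probability at least $1/2$. This proves (11) with $c=b+w\mu[b']_+$.

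The difference $o_1-o_2$ is a monotone function of $p$. If its value at $c$ is nonpositive, then by (11) a point of class $1$ has loss at least $\log2$ with probability at least $1/8$. Otherwise the same holds for a point of class $2$. Hence $D\ge(\log2)/(8n)$.

### Part (b)

Write $\Pr_x$ for probability on input $x$. We first show that centered layers respect convex hulls.

**Lemma D (convexity in probability).** *Consider a sequence of networks of a fixed architecture in which all gates before layer $i$ are centered, and a corresponding sequence of convex Borel sets $G\subseteq\mathbb R^{r_i}$. Let $\mathcal A$ be a finite set of inputs. If $\Pr_x(p_i\in G)\to1$ for every $x\in\mathcal A$, then the same holds for every $x\in\operatorname{conv}\mathcal A$.*

*Proof.* For $i=1$ this is immediate, because $p_1$ is deterministic and affine in $x$. Assume the lemma for $i$, and consider $i+1$. Absorbing the gate standard deviations into the weights, write

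$$p_{i+1}=b+u,\qquad u=\sum_j\epsilon_jf_jw_j,\qquad f_j=[p_{i,j}]_+,$$

where the $w_j$ are deterministic vectors. The set $Z=(G-b)\cap(b-G)$ is convex and symmetric. Since $u$ is symmetric, there is a positive sequence $\delta\to0$ with $\Pr_x(u\notin Z)\le\delta$ for all $x\in\mathcal A$. Eventually $\delta<1$, so $Z$ is nonempty and contains $0$.

Reversing the signs of all terms of $u$ except the $j$-th preserves its distribution. The average of $u$ and this reflected copy is $\epsilon_jf_jw_j$. Therefore

$$\Pr_x(\epsilon_jf_jw_j\notin Z)\le2\delta\qquad(x\in\mathcal A).$$

Choose $\rho$ with $\Pr(|\epsilon_j|>\rho)=\sqrt\delta$, so that $\rho\to\infty$. If $\rho f_jw_j\notin Z$ and $|\epsilon_j|>\rho$, then $\epsilon_jf_jw_j\notin Z$. By independence,

$$\Pr_x(\rho f_jw_j\notin Z)\le2\sqrt\delta\qquad(x\in\mathcal A).$$

Let $G'=\{p\in\mathbb R^{r_i}:\rho[p_j]_+w_j\in Z\text{ for all }j\}$. This is a product of intervals, and $\Pr_x(p_i\in G')\to1$ for $x\in\mathcal A$. By induction, the same holds for $x\in\operatorname{conv}\mathcal A$.

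If $p_i\in G'$ and $\sum_j|\epsilon_j|\le\rho$, then convexity and symmetry give

$$u=\sum_j(\epsilon_j/\rho)(\rho f_jw_j)\in Z,$$

so $p_{i+1}\in G$. Since the width is fixed, $\Pr(\sum_j|\epsilon_j|\le\rho)\to1$. □

Now suppose that $D\to0$ along a sequence of networks with at most two non-centered gates. We show that the data are convexly nested.

By part (a), we may assume that these gates belong to the first two neurons of layer $L$. Write their preactivations as $b+u\in\mathbb R^2$, where $b$ is the bias and $u$ is symmetric. Let $Z_k$ be the set of $u$ for which $k$ is the unique largest logit at both $b+u$ and $b-u$. Then

$$\Pr_{x_a}(u\notin Z_{y_a})\le2nD/\log2\to0. \tag{12}$$

In particular, the sets $A_k=\{|u_1|:u\in Z_k\}$ are eventually nonempty.

*Claim. For $k\ne l$, one of $A_k,A_l$ lies entirely and strictly below the other.*

As a function of the two preactivations $\xi=(\xi_1,\xi_2)$, write

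$$o_k-o_l=\Delta(\xi)=c+w_1[\xi_1]_++w_2[\xi_2]_+.$$

Let $Z^+$ be the set of $u$ for which $\Delta(b+u)$ and $\Delta(b-u)$ are both positive, and $Z^-$ the set for which both are negative. These sets are symmetric, with $Z_k\subseteq Z^+$ and $Z_l\subseteq Z^-$.

First, no $u\in Z^+$ and $v\in Z^-$ have $|u_1|=|v_1|$. Otherwise, by symmetry, we may take $u_1=v_1$. Then both

$$\begin{aligned}
\Delta(b+u)-\Delta(b+v)&=w_2\big([b_2+u_2]_+-[b_2+v_2]_+\big),\\
\Delta(b-u)-\Delta(b-v)&=w_2\big([b_2-u_2]_+-[b_2-v_2]_+\big)
\end{aligned}$$

would be positive. But their product is nonpositive, because $[\cdot]_+$ is monotone.

Second, one of the sets $\{\Delta>0\}$ and $\{\Delta<0\}$ is convex. If $w_1w_2\ge0$, this holds because $\Delta$ is convex or concave. If $w_1w_2<0$, then for this assertion we may negate $\Delta$ and swap coordinates so that $c\le0$ and $w_1>0>w_2$. In that case

$$\{\Delta>0\}=\{\xi:w_1\xi_1>|c|+|w_2|[\xi_2]_+\},$$

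which is convex.

Consequently one of $Z^+,Z^-$ is convex, symmetric and nonempty. Its values of $|u_1|$ form an interval containing $0$. The values for the other set avoid that interval, so they lie above it. This proves the claim.

The claim orders the classes linearly. Pass to a subsequence on which the order is constant, and number the classes accordingly. For $k\ge2$, let $G_k\subseteq\mathbb R^{r_L}$ be the slab on which $|p_{L,1}-b_1|$ is at most some element of $A_1\cup\dots\cup A_{k-1}$. By (12), $\Pr_{x_a}(p_L\in G_k)$ tends to $1$ if $y_a<k$, and to $0$ if $y_a=k$. By Lemma D, no point of class $k$ lies in the convex hull of the earlier classes. □

## Appendix E. Proof of Theorem 4

Under either set of architectural assumptions, Proposition 2 gives $P(s)\le N\log s+O(1)$. Thus Proposition 1 applies, and by (9) every $\eta$-optimal solution has

$$R(\theta)\le N\log t+O(1). \tag{13}$$

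Call a gate *large* if $\alpha>t$. Each large gate contributes more than $\log t$ to $R$, so there are at most $N$ of them when $\gamma$ is small.

By Proposition 1 with $\beta=1$, all other gates can be centered with resulting loss $O(\gamma t)\to0$. Proposition 3 then shows that there are at least $N$ large gates, and that both lie in layer $L$ if $N=2$.

By (13), each large gate has $\alpha=O(t)$. Applying (3) for every $\beta\in(1,2)$ shows that each has $\alpha\ge(2-o(1))t$. The other gates have total penalty at most $\eta+o(1)<\log(1+\tau)$, so each of them has $\alpha<\tau$. This proves property 1.

Property 1, applied with $\eta=1$ and $\tau=2$, gives $\inf\mathcal L_\gamma\ge\gamma(N\log t-1)$. Conversely, $\inf\mathcal L_\gamma\le\gamma(P(t)+L)$. This proves (5). For every $\eta$-optimal solution,

$$L\,D(\theta)\le\inf\mathcal L_\gamma+\eta\gamma-\gamma N\log t=O(\gamma),$$

which is property 2. Finally, $N<L$, so some hidden layer contains no large gate. Pruning deletes that layer and disconnects the output from the input, which proves property 3. □
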